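# Sharp limits on the consistency of linear interpolation with maximum entropy for unbounded features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression by linear interpolation with maximum entropy (LIME) is consistent when the features are bounded. Gupta, Gray, and Olshen conjectured that a moment condition can replace boundedness. We disprove the conjecture and determine how much of it survives, for Euclidean neighborhoods and a fixed entropy parameter $\lambda$. With standard Gaussian features, squared-error distortion, and $n^\kappa$ neighbors, we find the critical value of $\kappa$ for $L^r$ consistency over all labels in $L^p$, $1\le r\le p$. When $r=p$ and $\lambda\le4$, it is $32\lambda/(8+\lambda)^2$ in every dimension. Over all feature densities on $\mathbb R^d$ with a finite moment of order $s$, the critical value for $r<p$ is $s(p-r)/(sp+rd)$. For $r=p$, no tail condition short of boundedness suffices. If the feature density is unrestricted, a label distribution guarantees consistency if and only if its support is bounded.

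**Index Terms**

nonparametric regression, nearest neighbors, maximum entropy, linear interpolation, consistency, lower bounds

## I. THE CONSISTENCY PROBLEM

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be iid pairs. The label $Y$ is real, and the feature vector $X\in\mathbb R^d$ has a distribution $\mu$ with a Lebesgue density. A weighted nearest-neighbor rule estimates $m(x)=E[Y|X=x]$ by

$$\hat Y(x)=\sum_{i\in J}w_iY_i,$$

where $J$ indexes the $k=k_n<n$ training vectors closest to $x$ and $w$ is a pmf computed from the features. The rule is $L^r$ consistent if

$$\mathcal E_r(n)=E|\hat Y(X)-m(X)|^r\to0 .$$

Throughout, $k_n$ is *admissible*, meaning that $k_n\to\infty$ and $k_n/n\to0$. We measure its growth by

$$\kappa=\limsup_{n\to\infty}\frac{\ln k_n}{\ln n}\in[0,1].$$

Stone [1] proved that uniform weights are $L^r$ consistent whenever $r\ge1$ and $E|Y|^r<\infty$, whatever the distribution of $X$. Gupta, Gray, and Olshen [2] introduced the LIME weights, which depart from uniformity so that the weighted mean of the neighbors lies near $x$. One of their motivations was the bias of symmetric weights in the tails of $\mu$. Consistency of LIME for bounded $X$ is stated in [2, Theorem 1] and proved by Friedlander and Gupta [3].

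The appendix of [2] asks whether $L^p$ consistency extends to unbounded $X$ when $E|X|^p$ and $E|Y|^p$ are finite. It conjectures that at least $\mathcal E_r(n)\to0$ for $1<r<p$. To our knowledge neither statement has been settled. Three questions arise:

- Is LIME consistent when the features are Gaussian? (*a fixed feature distribution*)
- Which moments of $X$ and $Y$ guarantee consistency? (*moment conditions*)
- Can light tails of $Y$ make conditions on $X$ unnecessary? (*conditions on the labels alone*)

Sections III, IV, and V answer these questions in turn, each by an example and a matching positive result. In particular, the conjecture fails for standard Gaussian features and noiseless labels.

Other first-order corrections also need care. Stone [1] trimmed local linear weights to obtain consistency, and Kohler [4] modified local polynomial estimates for the same purpose. Those weights can be negative and large, whereas LIME always returns a convex combination of labels. Kohler, Krzyżak, and Walk [5] studied how moments of $X$ affect the rate of convergence of uniform weights. For LIME they affect convergence itself.

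The closest recent work is that of Györfi, Pestov, Walk, and Weiss [6] on uniform weights in metric spaces. They trade moments of the label against norms of the density of a selected neighbor, and our use of Hölder's inequality is similar. They also construct a space on which an unbounded label has diverging risk. By Stone's theorem such an example cannot be Euclidean. Ours exist on the real line and are caused by the weights. The tendency of exponential weights to concentrate on one extreme sample is familiar from the random energy model, which Zavatone-Veth and Pehlevan [7] apply to kernel smoothing in high dimension.

All proofs are in the Appendix.

## II. LIME WEIGHTS ON WIDE NEIGHBORHOODS

Let $|\cdot|$ be the Euclidean norm and $B(x,t)$ the closed ball. Fix $\lambda>0$ and a distortion $D(u)=|u|^q$ with $q\ge1$. The LIME weights are the unique pmf on $J$ that minimizes

$$D(\hat x-x)+\lambda\sum_{i\in J}w_i\ln w_i,\qquad \hat x=\sum_{i\in J}w_iX_i. \tag{1}$$

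The experiments in [2] use $q=2$, and the consistency theorem there uses a norm, which corresponds to $q=1$. For $d=1$ our results cover every $l_p$ norm.

### A. Exponential Form

The minimizer of (1) is positive, and the first-order condition gives the known form [2], [3]

$$w_i=\frac{e^{a\cdot X_i}}{\sum_{j\in J}e^{a\cdot X_j}},\qquad -\lambda a\in\partial D(\hat x-x). \tag{2}$$

We call $a$ the *tilt*. Let $R$ be the distance from the test point to its $(k+1)$st nearest neighbor. Since $|\hat x-x|\le R$, we have $|a|\le qR^{q-1}/\lambda$, and therefore

$$e^{-2qR^q/\lambda}\le kw_i\le e^{2qR^q/\lambda}. \tag{3}$$

Thus LIME can fail only through test points for which $R$ is large.

*Lemma 1 (Only wide neighborhoods matter):* Let $r\ge1$ and $E|Y|^r<\infty$. If for some constant $R_0>0$

$$E\Big[\sum_{i\in J}w_i|Y_i|^r;\ R>R_0\Big]\to0, \tag{4}$$

then $\mathcal E_r(n)\to0$.

### B. Locating the Tilt

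For squared error, the weights can be estimated from a guess $z$ for $\hat x$.

*Lemma 2 (Stability of the tilt):* Let $q=2$ and $z\in B(x,R)$. Put $a^*=2(x-z)/\lambda$ and $S=\sum_{j\in J}e^{a^*\cdot(X_j-z)}$. If at least $N\ge1$ neighbors lie in $B(z,1)$, then for every $i\in J$,

$$\left|\ln w_i-\ln\frac{e^{a^*\cdot(X_i-z)}}{S}\right|\le\frac{4R}{\sqrt\lambda}\left(\ln\frac SN+\frac{2R}\lambda\right)^{1/2}.$$

### C. Counterweights

The next lemma shows that a few neighbors on one side of $x$ can be forced to balance many on the other side.

*Lemma 3 (Counterweight):* Let $\lambda=1$. Suppose that $X_i=x+u_ie_1$ for $i\in J$, where $e_1$ is the first coordinate vector, $u_i=h>0$ on a nonempty set $I\subset J$, and $u_i\le0$ off $I$. Put $W=\sum_{i\in I}w_i$ and $\theta=a\cdot e_1$. If $h\ge\ln(k/|I|)$ and $W<1/2$, then

$$\theta h<\ln(k/|I|)\qquad\text{and}\qquad hW>\sum_{i\in J\setminus I}w_i|u_i|-1 .$$

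## III. GAUSSIAN FEATURES

For $1\le r\le p<\infty$, write

$$\beta=r/p,\qquad b=1-\beta,\qquad\rho=\frac2{2+\lambda}.$$

On the triangle $\mathcal T=\{(\tau,v):0\le\tau\le1,\ \tau\le v\le2-\tau\}$, define

$$\zeta=\max(\tau,\rho),\qquad \Phi(\tau,v)=\zeta^2+\frac4\lambda(1-\zeta)(v-\zeta),\qquad Q(\tau,v)=\Phi(\tau,v)-1-bv^2 .$$

Let $\Omega=\{(\tau,v)\in\mathcal T:\tau<1,\ Q(\tau,v)\ge0\}$ and

$$\kappa_G=1-\sup_{(\tau,v)\in\Omega}\frac{\tau^2}{1+bv^2}, \tag{5}$$

with $\kappa_G=\infty$ if $\Omega$ is empty.

The intuition behind these quantities is as follows. Take a distant test point $x$ whose neighborhood reaches inward as far as $\tau x$. Entropy pulls $\hat x$ toward the crowded inner side, to about $\zeta x$. The resulting tilt gives a training point at $vx$ a weight of roughly $\min(1,e^{\Phi|x|^2/2}/n)$. Such test points and training points are both rare, and $Q$ measures whether this weight overcomes their rarity.

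*Theorem 1 (Gaussian threshold):* Let $X\sim\mathcal N(0,I_d)$, $q=2$, $\lambda>0$, and $1\le r\le p<\infty$, and let $k_n$ be admissible.

(a) If $\kappa<\kappa_G$, then $\mathcal E_r(n)\to0$ for every label with $E|Y|^p<\infty$.

(b) If $\kappa>\kappa_G$, then the noiseless label

$$Y=\exp\Big(\frac{|X|^2}{2p}-|X|\Big) \tag{6}$$

has $E|Y|^p<\infty$, and there is $c>0$ such that $\mathcal E_r(n)\ge n^c$ for infinitely many $n$.

The threshold does not depend on $d$. For covariance $\sigma^2I_d$, replace $\lambda$ by $\lambda/\sigma^2$.

*Corollary 1 (Closed forms):* Assume the setting of Theorem 1.

(a) Put

$$\beta_\lambda=\frac14+\Big(\frac{1+\lambda}{2+\lambda}\Big)^2 .$$

If $r/p<\beta_\lambda$, then LIME is $L^r$ consistent for every admissible $k_n$ and every label in $L^p$. If $r/p>\beta_\lambda$, then $\kappa_G<1$, so consistency fails for some admissible $k_n$.

(b) If $r=p$, then

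$$\kappa_G=\begin{cases}\dfrac{32\lambda}{(8+\lambda)^2},&0<\lambda\le4,\\[2mm] 1-\Big(2-\dfrac{\rho+\rho^{-1}}2\Big)^2,&4<\lambda\le2+2\sqrt3,\\[2mm] \infty,&\lambda>2+2\sqrt3 .\end{cases}$$

For example, take $\lambda=1$, one of the values used in [2]. Mean-square consistency over square-integrable labels holds for $\kappa<32/81$ and fails for $\kappa>32/81$. The customary choice $k_n\asymp n^{4/(d+4)}$ therefore fails for every $d\le6$.

For a counterexample to the conjecture itself, take $\lambda=1$, $p=2$, and $r=3/2$. The point $(\tau,v)=(0.45,1.55)$ lies in $\Omega$ and gives $\kappa_G<0.88$. With $k_n=\lfloor n^{0.9}\rfloor$, the $L^{3/2}$ error for the label (6) is unbounded.

## IV. MOMENT CONDITIONS

We now let the feature distribution range over a moment class. The conjecture in [2] is the case $s=p$.

*Theorem 2 (Moment threshold):* Fix $d\ge1$, $q\ge1$, $\lambda>0$, $s>0$, and $1\le r\le p<\infty$. Let $k_n$ be admissible, and put

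$$\kappa_M=\frac{s(p-r)}{sp+rd}.$$

(a) If $r<p$ and $k_n=O(n^{\kappa_M})$, then $\mathcal E_r(n)\to0$ whenever $E|X|^s<\infty$ and $E|Y|^p<\infty$.

(b) If $r<p$ and $\kappa>\kappa_M$, then there is a pair $(X,Y)$ with $E|X|^s<\infty$, $E|Y|^p<\infty$, and $\limsup\mathcal E_r(n)=\infty$.

(c) For every nondecreasing $\psi:[0,\infty)\to[0,\infty)$, there is a pair $(X,Y)$ with $E\psi(|X|)<\infty$, $E|Y|^p<\infty$, and $\limsup\mathcal E_p(n)=\infty$.

In (b) and (c), $X$ has a density, $Y$ is a function of $X$, and the distribution does not vary with $n$.

So the conjectured conclusion is true when $k_n$ is at most of order $n^{p(p-r)/(p^2+rd)}$, and false for every larger exponent. By (c), no integrability condition can replace the boundedness hypothesis of [2, Theorem 1], however slowly $k_n$ grows. The labels in (b) and (c) are discrete. Adding independent uniform noise gives them a density and preserves the conclusions.

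## V. CONDITIONS ON THE LABELS ALONE

The preceding examples use labels with heavy tails. When the features are unrestricted, any unbounded label will do.

*Theorem 3 (Bounded labels are necessary):* Fix $d\ge1$, $q\ge1$, $\lambda>0$, and an admissible $k_n$. Let $\pi$ be a distribution on $\mathbb R$ with a finite mean.

(a) If $\pi$ has bounded support, then $\mathcal E_r(n)\to0$ for every $r\ge1$ and every pair $(X,Y)$ with $Y\sim\pi$.

(b) Otherwise there is a pair $(X,Y)$ such that $X$ has a density, $Y\sim\pi$, and $\limsup\mathcal E_1(n)=\infty$.

In particular, the mean absolute error of LIME can be unbounded when $X$ is a scalar and $Y$ is standard Gaussian.

## VI. DISCUSSION

The asymmetry that LIME uses against bias in the tails also lets rare training points control the estimates at test points that are far more probable than they are. The failure concerns integrated error with unbounded labels. The proof of Lemma 1 shows that $\hat Y(X)\to m(X)$ in probability for every integrable label, and Theorem 3(a) covers classification.

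A repair in the spirit of Stone's trimming is to add the constraint $w_i\le C/k$ to (1), for a constant $C>1$. The weights are then dominated by a multiple of the uniform weights, so they satisfy Stone's conditions [1] for every feature distribution.

We have not decided the boundary case $\kappa=\kappa_G$, nor the case in which $\kappa=\kappa_M$ but $k_n/n^{\kappa_M}$ is unbounded. Choices of $\lambda$ and $k$ that depend on the data are also outside our results.

## APPENDIX

We use three standard facts about nearest neighbors, in addition to Stone's theorem for uniform weights.

- **(F1)** $R\to0$ in probability when $k_n/n\to0$ [8, Lemma 6.1].
- **(F2)** For $g\ge0$, $E\sum_{i\in J}g(X_i)\le C_d\,k\,Eg(X)$ (Stone's lemma [1], [8, Lemma 6.3]).
- **(F3)** Given $X=x$ and $R$, the $k$ neighbors, listed in random order, are iid with law $\mu$ conditioned on $B(x,R)$ [9]. Given $X=x$, the mass $\mu(B(x,R))$ is distributed as the $(k+1)$st smallest of $n$ independent uniform variables on $[0,1]$.

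### Proof: [Lemma 1 (Only Wide Neighborhoods Matter)]

Let $\bar Y$ and $\bar A$ be the uniform averages of $Y_i$ and $|Y_i|$ over $J$. By Stone's theorem, $\bar Y\to m(X)$ in $L^r$. Also $\bar A$ converges in $L^r$, so $\bar A^r$ is uniformly integrable. By (3),

$$|\hat Y-\bar Y|\le(e^{2qR^q/\lambda}-1)\bar A .$$

The factor in parentheses is bounded on $\{R\le R_0\}$ and tends to zero in probability by (F1). Hence $E[|\hat Y-m(X)|^r;R\le R_0]\to0$.

On the complement, $E[|m(X)|^r;R>R_0]\to0$ by (F1), and $E[|\hat Y|^r;R>R_0]\to0$ by (4) and Jensen's inequality. ■

### Proof: [Lemma 2 (Stability of the Tilt)]

The convex function

$$F(u)=\ln\sum_{j\in J}e^{u\cdot(X_j-x)}+\frac\lambda4|u|^2$$

has gradient $\hat x-x+\lambda a/2$ at $a$. This vanishes by (2), so $F(a)\le F(a^*)$. Completing the square gives

$$F(u)=\ln\sum_{j\in J}e^{u\cdot(X_j-z)}+\frac\lambda4|u-a^*|^2-\frac\lambda4|a^*|^2 .$$

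Therefore $\ln N-|a|+\lambda|a-a^*|^2/4\le\ln S$, where $|a|\le2R/\lambda$. The neighbors have diameter at most $2R$, so replacing $a$ by $a^*$ in (2) changes each $\ln w_i$ by at most $2R|a-a^*|$. ■

### Proof: [Lemma 3 (Counterweight)]

The weights are proportional to $e^{\theta u_i}$. If $\theta h\ge\ln(k/|I|)$, these numbers sum to at least $k$ on $I$, and each is at most $1$ off $I$. Then $W\ge1/2$, contrary to the hypothesis. This proves the first inequality, which gives $\theta<1$.

If $\sum_iw_iu_i\le-1$, then (2) gives $\theta=q|\hat x-x|^{q-1}\ge1$. Hence $\sum_iw_iu_i>-1$, which is the second inequality. ■

### Proof: [Theorem 1 (Gaussian Threshold)]

We begin with an auxiliary result about (5).

*Lemma 4 (Shape of $\Omega$):*

(i) $Q(\tau,v)\le-(1-\tau)$ when $\tau$ is sufficiently close to $1$.

(ii) $\Omega$ is nonempty if and only if $\beta\ge\beta_\lambda$.

(iii) If $\kappa_G<\kappa\le1$, then some $(\tau,v)\in\mathcal T$ satisfies $\zeta<v<2-\tau$, $Q>0$, and $\tau^2=(1-\kappa)\Phi$.

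*Proof: [Lemma 4]* For $\tau\ge\rho$,

$$\Phi(\tau,v)-1\le\Phi(\tau,2-\tau)-1=(1+8/\lambda)(1-\tau)^2-2(1-\tau), \tag{7}$$

which gives (i). For $\tau\le\rho$,

$$\Phi=2\rho v-\rho^2,\qquad Q=\beta v^2-1-(v-\rho)^2 . \tag{8}$$

The derivative of $u^2+(1-\rho u)^2$ is at least $(1-\rho)^2$ for $u\ge1/2$. Taking $u=1/v$ shows that in (8), $Q/v^2$ increases strictly on $0<v\le2$. Its value at $v=2$ is $\beta-\beta_\lambda$.

The part of $\mathcal T$ with $\tau\ge\rho$ is the union of the segments

$$(\tau,v)=\big(1-t(1-\rho),\ 1+t(v_1-1)\big),\qquad0\le t\le1,$$

where $|v_1-1|\le1-\rho$. On such a segment $Q$ is a polynomial in $t$ of degree at most two, and the coefficient of $t^2$ is

$$(1-\rho)^2+2\rho(v_1-\rho)-b(v_1-1)^2\ge0 .$$

So $Q$ is convex in $t$. By (i) it is negative for small $t>0$. Once it is nonnegative at some $t>0$, it therefore increases strictly. Thus a nonempty $\Omega$ contains a point with $\tau\le\rho$, and (ii) follows.

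Every point of $\Omega$ with $\tau>0$ starts a path in $\mathcal T$ that ends on $\{\tau=0\}$ and has $Q>0$ after its starting point. To construct it, first follow the segment above until $\tau=\rho$, if initially $\tau>\rho$. Then go straight to $(0,v')$, where $v'$ lies strictly between the current $v$ and $2$. If $v<2-\tau$ at the start, this holds along the whole path.

For (iii), choose a point of $\Omega$ with

$$\tau^2>(1-\kappa)(1+bv^2). \tag{9}$$

Move slightly along its path and then decrease $v$ slightly. We may thus assume that $Q>0$ and $v<2-\tau$ as well. Note that $Q>0$ forces $\Phi>1$, and hence $v>\zeta$. Consider the function $f=\tau^2-(1-\kappa)\Phi$.

If $f\ge0$ at our point, follow its path. At the end $f\le0$, so $f$ vanishes at a point with the required properties.

If $f<0$, then $\kappa<1$. Keep $\tau$ fixed and decrease $v$. At $v=\zeta$ we have $\Phi<1$, so $f>0$ by (9). Hence $f$ vanishes at some intermediate $v$. There $Q=\tau^2/(1-\kappa)-1-bv^2>0$, again by (9). ■

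**Estimates for one neighborhood.** Positive constants $C,c$ below do not depend on $n$, $k$, $x$, or $R$. Take $k\ge2$, condition on $X=x$ and $R$, and use (F3) to list the neighbors as iid points $X_1,\dots,X_k$. Write

$$\xi=|x|,\qquad B=B(x,R),\qquad\nu=k/\mu(B).$$

Let $c_0=\inf_{|y|\le1}\mu(B(y,1))>0$. If $R\ge\max(1,\xi)$, then $B$ contains a unit ball centered in $B(0,1)$. Thus

$$\mu(B)<c_0\quad\Longrightarrow\quad R<\max(1,\xi). \tag{10}$$

Suppose now that $1\le R\le\xi$. Put $\tau=1-R/\xi$, $z=\zeta x\in B$, and $a^*=2(x-z)/\lambda$. For $y\in B$ put $v=x\cdot y/\xi^2$, so that $(\tau,v)\in\mathcal T$, and define

$$K(y)=e^{\xi^2\Phi(\tau,v)/2}=e^{a^*\cdot(y-z)+|z|^2/2}.$$

On $\mathcal T$ we have $\Phi\le2\zeta v-\zeta^2$. This is an equality for $\tau\le\rho$. For $\tau>\rho$ it follows from $v\ge\zeta$ and $2(1-\zeta)/\lambda\le\zeta$. Hence $K(y)\le e^{z\cdot y-|z|^2/2}$, and

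$$\int_BK\,d\mu\le1. \tag{11}$$

Let $B_0=B\cap B(z,1)$. Every point of $B$ lies in a ball of diameter $1$ contained in $B$. Apply this to $z$ and to $\tau x$, and note that $B$ lies in a half-space at distance $\tau\xi$ from the origin. We obtain

$$\mu(B_0)\ge e^{-\zeta^2\xi^2/2-C\xi},\qquad e^{-\tau^2\xi^2/2-C\xi}\le\mu(B)\le e^{-\tau^2\xi^2/2}. \tag{12}$$

Let $N$ count the points $X_2,\dots,X_k$ in $B_0$. It is binomial with mean at least $\nu\mu(B_0)/2$, so Chebyshev's inequality gives

$$P\big(N<\nu\mu(B_0)/4\big)\le\frac8{\nu\mu(B_0)}. \tag{13}$$

Suppose that, for some $\Delta\ge0$,

$$N\ge\nu\mu(B_0)/4\qquad\text{and}\qquad\sum_{i=1}^kK(X_i)\le\nu e^\Delta. \tag{14}$$

Then (12) gives $S/N\le e^{\Delta+C\xi}$ in Lemma 2. It also gives $\sum_iK(X_i)\ge Ne^{|z|^2/2-|a^*|}\ge\nu e^{-C\xi}$. Lemma 2 compares $w_1$ with $K(X_1)/\sum_iK(X_i)$, so (14) implies

$$e^{-\Delta-CR\sqrt{\Delta+\xi}}K(X_1)\le\nu w_1\le e^{C\xi+CR\sqrt{\Delta+\xi}}K(X_1). \tag{15}$$

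**Part (a).** Scale $Y$ so that $E|Y|^p\le1$, and let $g(y)=E[|Y|^r|X=y]$. Norms are taken with respect to $\mu$, and $1/b=\infty$ if $b=0$. By Jensen's inequality, $\|g\|_1\le\|g\|_{1/\beta}\le1$. Define

$$V(x,R)=E\Big[\sum_{i=1}^kw_ig(X_i)\,\Big|\,X=x,R\Big].$$

The left side of (4) is $E[V(X,R);R>R_0]$. We always have $V\le\nu$. We claim that for $1\le R\le\xi$,

$$V\le e^{C\xi+CR\sqrt\xi}\Big(\|\min(K,\nu)1_B\|_{1/b}+e^{\zeta^2\xi^2/2}\Big). \tag{16}$$

Let $A=\{y\in B:K(y)>\nu\}$, and let $F$ be the event that some neighbor lies in $A$. Then $P(F)\le\nu\mu(A)$. If $\mu(A)=0$, this event contributes nothing to $V$. Otherwise, by the inequalities of Hölder and Jensen, it contributes at most

$$P(F)^b\Big(E\sum_{i=1}^kg(X_i)^{1/\beta}\Big)^\beta\le(\nu\mu(A))^b\nu^\beta=\|\nu1_A\|_{1/b}.$$

By symmetry, the complement of $F$ contributes

$$\int_{B\setminus A}E[\nu w_11_{F^c}\,|\,X_1=y]\,g(y)\,\mu(dy). \tag{17}$$

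Let $U=\sum_{i\ge2}\min(1,K(X_i)/\nu)$. Its terms are independent and lie in $[0,1]$, and $EU\le1$ by (11). Hence $Ee^U\le e^2$. Both $N$ and $U$ are independent of $X_1$. Split the inner expectation in (17) into three cases.

1. The event $N<\nu\mu(B_0)/4$ contributes at most $8/\mu(B_0)\le e^{\zeta^2\xi^2/2+C\xi}$, by (12) and (13).
2. The event $U>\xi^3$ has probability at most $e^{2-\xi^3}$. By (3) and (12), $\nu w_1\le e^{4R^2/\lambda}/\mu(B)\le e^{C\xi^2}$. So this event contributes at most a constant.
3. On the rest of $F^c$, (14) holds with $\Delta=\ln(1+\xi^3)$. By (15), $\nu w_1\le e^{C\xi+CR\sqrt\xi}K(y)$.

Hölder's inequality in (17) now proves (16). Since $|y|\ge v\xi$ on $B$, and $B$ has volume at most $e^{C\xi}$, we also have

$$\|\min(K,\nu)1_B\|_{1/b}\le e^{C\xi}\max_{\tau\le v\le2-\tau}\min\big(e^{\xi^2\Phi/2},\nu\big)\,e^{-bv^2\xi^2/2}. \tag{18}$$

Next we bound $\nu$. If $\kappa<1$, fix $\kappa'$ with $\kappa<\kappa'<\min(1,\kappa_G)$ and put $u_n=n^{\kappa'-1}$. If $\kappa=1$, then $\Omega$ is empty, and we put $u_n=c_0/2$. In both cases $u_n<c_0$ and $k\le nu_n/2$ for large $n$. By (F3) and the Chernoff bound, $P(\mu(B)>u_n)\le e^{-nu_n/8}$. On that event $V\le\nu\le n$, so its contribution to (4) tends to zero.

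Suppose instead that $\mu(B)\le u_n$ and $R>R_0\ge1$. Then $R\le\xi$ by (10). If $\kappa<1$, then $k\le n^{\kappa'}\le\mu(B)^{-\kappa'/(1-\kappa')}$ for large $n$, and (12) gives

$$\nu\le\exp\Big(\frac{\tau^2\xi^2}{2(1-\kappa')}+C\xi\Big). \tag{19}$$

Consider the continuous function

$$\min\Big(\Phi,\frac{\tau^2}{1-\kappa'}\Big)-1-bv^2$$

on $\mathcal T$, omitting the second entry of the minimum if $\kappa=1$. By (5) it is negative for $\tau<1$. By Lemma 4(i) and compactness, it is at most $-c(1-\tau)$. Also $\zeta^2-1\le-(1-\rho)(1-\tau)$. Since $(1-\tau)\xi^2=R\xi$, the bounds (16), (18), and (19) yield

$$V\le\exp\big(\xi^2/2-cR\xi+C\xi+CR\sqrt\xi\big).$$

Because $R_0<R\le\xi$, this is at most $e^{\xi^2/2-\xi}$ when $R_0$ is a sufficiently large constant. The remaining contribution to (4) is therefore at most

$$\int_{\mathbb R^d}e^{-|x|}\,P(R>R_0\,|\,X=x)\,dx .$$

For each $x$ the probability tends to zero, since $\mu(B(x,R_0))>0$ and $k/n\to0$. Dominated convergence and Lemma 1 prove (a).

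**Part (b).** The label (6) has $E|Y|^p=(2\pi)^{-d/2}\int e^{-p|x|}dx<\infty$. Take $(\tau_0,v_0)$ from Lemma 4(iii), with corresponding values $\zeta_0<1$, $\Phi_0>1$, and $Q_0>0$. Pass to a subsequence on which $\ln k/\ln n\to\kappa$, and define $L$ by $n=e^{\Phi_0L^2/2}$.

Consider the event that

$$L\le|X|\le L+1\qquad\text{and}\qquad\frac k{2n}\le\mu(B)\le\frac{2k}n. \tag{20}$$

By (F3), its probability is $e^{-L^2/2+o(L^2)}$. All estimates below are uniform on this event. Since $\tau_0^2=(1-\kappa)\Phi_0$, we have

$$\nu=e^{\Phi_0L^2/2+O(1)},\qquad\mu(B)=e^{-\tau_0^2L^2/2+o(L^2)}.$$

For large $n$, (10) gives $R\le\xi$. Also $R\ge1$, because $\mu(B(x,1))\le e^{-(L-1)^2/2}$ and $\tau_0<1$. So (12) applies and shows that $\tau\to\tau_0$.

Since $|v_0-1|<1-\tau_0$, the ball $B_1=B(v_0x,1)$ lies in $B$ for large $n$. On $B_1$ we have $K(y)=\nu e^{o(L^2)}$. Condition further on $X_1=y\in B_1$.

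By (11) and Markov's inequality, $\sum_{i\ge2}K(X_i)\le4\nu$ with probability at least $3/4$. Since $\Phi_0>\zeta_0^2$, (12) gives $\nu\mu(B_0)\to\infty$, so the probability in (13) tends to zero. Thus (14) holds with $\Delta=o(L^2)$ with probability at least $1/2$. In that case (15) gives $w_1\ge e^{-o(L^2)}$.

The labels are positive and $r\ge1$, so $\hat Y^r\ge\sum_i(w_iY_i)^r$. Therefore, on (20),

$$E[\hat Y^r|X=x,R]\ge\nu\int_{B_1}E[w_1^r|X_1=y]\,m(y)^r\mu(dy)\ge e^{(\Phi_0-bv_0^2)L^2/2-o(L^2)}.$$

Multiplying by the probability of (20) gives

$$E\hat Y^r\ge e^{Q_0L^2/2-o(L^2)}=n^{Q_0/\Phi_0-o(1)}.$$

Since $E\,m(X)^r<\infty$, Minkowski's inequality proves (b). ■

### Proof: [Corollary 1 (Closed Forms)]

If $\beta<\beta_\lambda$, then $\kappa_G=\infty$ by Lemma 4(ii). If $\beta>\beta_\lambda$, then $Q(0,2)>0$. So $\Omega$ contains points with $\tau>0$, and $\kappa_G<1$. This proves (a).

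For (b), $b=0$ and $\Phi$ is nondecreasing in $v$. We therefore need the largest $\tau<1$ with $\Phi(\tau,2-\tau)\ge1$.

On $\rho\le\tau<1$, (7) turns this condition into $\tau\le(8-\lambda)/(8+\lambda)$. That bound is at least $\rho$ exactly when $\lambda\le4$, which gives the first case.

If $\lambda>4$, only $\tau<\rho$ is possible, and (8) gives the condition $\tau\le2-(\rho+\rho^{-1})/2$. This bound is less than $\rho$ because $\rho<1/3$. It is nonnegative exactly when $\lambda\le2+2\sqrt3$. ■

### Proof: [Theorem 2 (Moment Threshold)]

Keep $\beta=r/p$ and $b=1-\beta$, and put $\gamma=s/(s+d)$. Then $\kappa_M=\gamma b/(\gamma b+\beta)$.

**Part (a).** Let $1\le t\le L$, and cover $B(0,L)$ by at most $C(L/t)^d$ cubes of diameter $t$. If $X$ lies in a cube containing more than $k$ training points, then $R\le t$. By exchangeability, the probability that $X$ lies in a given cube and that this cube contains at most $k$ training points is at most $(k+1)/(n+1)$. Hence

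$$P(R>t)\le L^{-s}E|X|^s+C(L/t)^dk/n .$$

When $t^s\le n/k$ we may take $L=(nt^d/k)^{1/(s+d)}$, which gives

$$P(R>t)\le C\big(k/(nt^d)\big)^\gamma. \tag{21}$$

Let $F$ be an event on which $\max_iw_i\le\omega$. The inequalities of Hölder and Jensen, followed by (F2), give

$$E\Big[\sum_{i\in J}w_i|Y_i|^r;F\Big]\le P(F)^b\Big(\omega E\sum_{i\in J}|Y_i|^p\Big)^\beta\le CP(F)^b(\omega k)^\beta. \tag{22}$$

Put $t_n=(\lambda\ln k/(4q))^{1/q}$. Since $\kappa_M<1$, (21) applies to $1\le t\le t_n$ for large $n$. By hypothesis, $(k/n)^{\gamma b}k^\beta$ is bounded.

On $F=\{1<R\le t_n\}$, (3) allows $\omega=k^{-1/2}$, so (22) is $O(k^{-\beta/2})$. On $F=\{R>t_n\}$ we take $\omega=1$, and (22) is $O(t_n^{-d\gamma b})$. Both tend to zero, and Lemma 1 applies.

**A construction for parts (b) and (c).** Rescaling $X$ by a constant, we may assume $\lambda=1$. Given $n$ and $\delta\in[1/k,1/8]$, put $\ell=\ln(2/\delta)$ and $h=16\ell$. A *cluster* consists of four sites on a line parallel to $e_1$:

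| Site | Relative position | Probability |
|---|---|---|
| reserve | $-2h$ | $2k/n$ |
| anchor | $-16$ | $k/(2n)$ |
| test | $0$ | $k/(4n)$ |
| counterweight | $h$ | $\delta k/n$ |

No other mass will lie within distance $3h$ of the test site. Call a training sample *good* for the cluster if all of the following hold:

- The reserve has at least $k$ points.
- The other three sites together have at most $k$ points.
- The anchor has at least as many points as the test site.
- The counterweight has at least $\delta k/2$ points.

By Chebyshev's inequality, the first three conditions hold with probability tending to one as $k\to\infty$, uniformly in $\delta$. Since $\delta k\ge1$, the Paley–Zygmund inequality gives probability at least $1/8$ for the fourth. So for large $k$ the sample is good with probability at least $1/10$.

Suppose the sample is good and $x$ is the test site. Its neighbors are all points at the three inner sites, together with points from the reserve. Lemma 3 applies, with $\ln(k/|I|)\le\ell\le h$.

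If $W<1/2$, the lemma gives $16\theta<1$. Each anchor point then has more than one third of the weight of each point at the test site. So the anchor and reserve together carry weight at least $(1-W)/4>1/8$, and the lemma gives $hW>16/8-1=1$. Thus $W\ge1/h$ whether or not $W<1/2$.

To obtain a density, spread the mass of each site uniformly over a small ball. The weights are continuous in the test point and its neighbors, because they uniquely minimize a jointly continuous function on a compact set. For a given $k$ there are only finitely many ways to distribute the neighbors among the sites. Hence sufficiently small balls preserve $W\ge1/(2h)$ on good samples.

We now build the distribution in stages $j=1,2,\dots$. Stage $j$ has its own sample size $n=n_j$, its own $\delta$, and $G$ copies of the cluster. Put $M=Gk/n$, so the stage has mass at most $3M$. We will have $3M\le2^{-j-1}$, and the mass left after all stages is spread uniformly over the unit ball.

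Place the copies on a grid, so that the balls of radius $3h$ about the test sites of all stages are disjoint and miss the unit ball. Stage $j$ then fits within distance $C(U_j+\ell G^{1/d})$ of the origin, where $U_j$ depends only on earlier stages.

Give the counterweights of stage $j$ the label $y_j=(2^{-j}/(\delta M))^{1/p}$, and set $Y=0$ away from all counterweights. Then $E|Y|^p=\sum_j2^{-j}=1$. The test sites of stage $j$ have total mass $M/4$, and $m=0$ on them. Therefore

$$\mathcal E_r(n_j)\ge\frac M{40}\Big(\frac{y_j}{32\ell}\Big)^r=c\,2^{-j\beta}M^b\delta^{-\beta}\ell^{-r}. \tag{23}$$

**Part (c).** Here $\beta=1$ and $b=0$. Take $G=1$, and choose $\delta$ so small that (23) exceeds $j$. Then choose $n_j>n_{j-1}$ so large that the construction applies and

$$3M\big(1+\psi(C(U_j+\ell))\big)\le2^{-j-1}.$$

This is possible because $k\to\infty$ and $M=k/n\to0$. Summing over the stages gives $E\psi(|X|)<\infty$.

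**Part (b).** Fix $\kappa'\in(\kappa_M,\kappa)$ and put $A=\kappa'/(1-\kappa')$, so that $A\beta>\gamma b$. Choose $\eta\in(0,1-\gamma)$ with $A\beta>(\gamma+\eta)b$.

For infinitely many $n$ we have $k\ge n^{\kappa'}$. Along these $n$, the ratio $t=n/k$ tends to infinity and $t^A\le k$. Take

$$\delta=t^{-A},\qquad G=\lfloor t^{1-\gamma-\eta}\rfloor .$$

Then $\delta k\ge1$, $M\asymp t^{-\gamma-\eta}$, and $\ell\asymp\ln t$. Since $(1-\gamma)s/d=\gamma$, for fixed $j$ the stage contributes $O(t^{-\eta}\ln^st)$ to $E|X|^s$. The right side of (23) is of order $t^{A\beta-(\gamma+\eta)b}/\ln^rt$, which tends to infinity.

Choose $n_j>n_{j-1}$ so that the mass and the moment contribution are each at most $2^{-j-1}$ and (23) exceeds $j$. ■

### Proof: [Theorem 3 (Bounded Labels Are Necessary)]

Part (a) follows from Lemma 1 and (F1).

For (b), we may assume that $\lambda=1$ and that the support of $\pi$ is unbounded above. Choose $y_0\ge1$ with $\pi([-y_0,y_0])\ge1/2$. For $j\ge1$ put

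$$y_j=8^jy_0,\qquad M_j=4^{-j},\qquad\delta_j=\pi([y_j,\infty))>0 .$$

Let $\pi_0$ be $\pi$ conditioned on $[-y_0,y_0]$, and let $\pi_j$ be $\pi$ conditioned on $[y_j,\infty)$. Since $\sum_jM_j=1/3$, we have $\sum_jM_j(\pi_0+\delta_j\pi_j)\le\pi$ as measures. Stage $j$ will use the $j$th term of this sum. The remaining part of $\pi$ is paired with features uniform on the unit ball, so that $Y\sim\pi$.

At stage $j$ choose a large $n=n_j>n_{j-1}$, and put $T=\lceil nM_j/k^{1/4}\rceil$. Measure positions along the first axis from a point whose first coordinate exceeds that of all mass already placed. For $i=1,\dots,T$, let $h_i=4^ik$, and form *rung* $i$ from two sites:

- a test site at $2h_i$, with mass $M_j/T$ and labels drawn from $\pi_0$;
- a counterweight at $3h_i$, with mass $\delta_jM_j/T$ and labels drawn from $\pi_j$.

Later stages are placed beyond $8h_T$.

Let $x$ be the test site of a rung $i>T/2$, and write $h=h_i$. Its counterweight is at distance $h$. The lower rungs lie on the other side of $x$, at distances in $[5h/4,2h)$. All other mass is farther than $2h$.

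As $n\to\infty$ we have $nM_j/T\sim k^{1/4}$, and the lower rungs eventually have mass at least $M_j/3$. So for large $n$, uniformly in $i>T/2$, the following hold together with probability at least $1/2$:

- The test site has at most $2k^{1/4}$ training points.
- Its counterweight has between $1$ and $2k^{1/4}$ training points.
- The lower rungs have at least $k$ training points.

On this event the neighbors consist of all points on rung $i$ and at least $k/2$ points from lower rungs. Let $W_0$, $W$, and $W_-$ be the total weights of the test site, its counterweight, and the lower rungs.

We first show that $W_0\le\max(W,W_-)$. A neighbor at signed distance $u$ from $x$ has weight proportional to $e^{\theta u}$. If $e^{\theta h}\ge2k^{1/4}$, then $W\ge W_0$. Otherwise each lower neighbor has

$$e^{\theta u}\ge\min(1,e^{-2\theta h})\ge\frac1{4\sqrt k}.$$

These numbers sum to at least $\sqrt k/8$, which exceeds $2k^{1/4}$ for large $k$. So $W_-\ge W_0$.

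Now suppose $W<1/4$. Since $W_0+W+W_-=1$, we get $W_->3/8$. As $h\ge4k\ge\ln k$, Lemma 3 gives

$$\frac h4>hW>\frac38\cdot\frac{5h}4-1,$$

which is false for $h\ge5$. Hence $W\ge1/4$. As in the proof of Theorem 2, spreading the finitely many sites of this stage over sufficiently small balls gives a density and preserves $W\ge1/8$.

Every neighbor has label at least $-y_0$, and those at the counterweight have labels at least $y_j$. Also $|m(x)|\le y_0$. Thus $\hat Y(x)-m(x)\ge y_j/8-2y_0$. The test sites with $i>T/2$ have mass at least $M_j/2$, so

$$\mathcal E_1(n_j)\ge\frac{4^{-j}}4\,(8^{j-1}-2)\,y_0\longrightarrow\infty .\qquad■$$
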